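# ROUND-TRIP ERROR CANCELLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much forward error can hide behind a small *round-trip residual* $R(u)=\|u-CAu\|$, when a forward head $A$ and an inverse head $C$ are trained separately on noiseless pairs $(u,A^\star u)$. For ridge heads, the two errors are known never to cancel. We show that the amount of cancellation is decided by the training rule. Results: (i) with weight decay, the error is $O(R)$ for globally optimal linear networks of any depth; (ii) for a class of spectral filters that includes early stopping, we find the worst error at residual $\rho$, up to constants and for every $A^\star$; for gradient flow it is $\sqrt{\rho/\log(1/\rho)}$ unless $A^\star$ is a scaled orthogonal matrix; (iii) with the same exception, online gradient descent lets the data steer the two heads *independently*, so that they become inverses of each other while the forward head is 100% wrong on all but two dimensions; (iv) in noiseless bandits, the best round-trip score has regret $O(\sqrt T)$ with weight decay, $\Theta(T^{3/4}/\sqrt{\log T})$ with gradient flow, and $\Theta(T)$ with online gradient descent. Self-reconstruction keeps $O(\sqrt T)$ under the last two rules.

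## 1 INTRODUCTION

A round trip can close because both models are right, or because the inverse model undoes the forward model's mistake. *Round-Trip Residual UCB* (Anonymous, 2027; RT-UCB below) excludes the second possibility for ridge regression. With stored inputs $U$ and outputs $V$, its central identity can be written

$$u-CAu=\big[I+U(V^\top V+\lambda I)^{-1}U^\top\big]\,e,\qquad e=\lambda(UU^\top+\lambda I)^{-1}u. \tag{1}$$

On noiseless data, $e$ is the forward error expressed in input coordinates. The bracket dominates $I$, so $\|e\|\le R(u)$.

One might credit this to the data, since each head sees only true pairs and cannot adapt to the other. One might instead credit the optimizer. We therefore ask: **which training rules keep the errors of two separately trained heads from cancelling, and how much can the others hide?** We answer this for weight decay, early stopping and online gradient descent. These rules are often treated as interchangeable regularizers. For example, the risk of gradient flow is at most a small constant times that of ridge (Ali et al., 2019). Their round trips behave in three different ways.

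**Closest work.** Huang et al. (2023) analyze cycles in which the forward operator is known. Scheinker (2026) learns both directions and notes that their errors could cancel. That paper bounds the forward error by a multiple of the residual *plus the inverse model's error on the true outcome*. The bound covers nonlinear models, but it does not vanish with the residual. Chu et al. (2017) exhibit cancellation in models trained jointly with a cycle loss. For two separately learned heads, (1) is the only earlier pointwise guarantee we know that uses the residual alone.

**Contributions.**

1. *Uniqueness of ridge* (Proposition 1): among the filters defined below, only a ridge forward head always gives $\|e\|\le R$.
2. *Weight decay* (Theorem 1): a linear certificate holds at every depth, although deep heads learn their own features and can lose rank.
3. *Early stopping* (Theorem 2): matching upper and lower bounds on the hidden error, for every pair of filters and every $A^\star$.
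4. *Online gradient descent* (Theorem 3, Proposition 2): the heads can be steered independently, and a vanishing residual forces a vanishing error if and only if $A^\star$ is orthogonal.
5. *Regret* (Theorem 4): sharp rates over all monotone round-trip scores for filters and for online gradient descent. The $T^{3/4}$ terms in RT-UCB come from noise or feature drift. The losses here occur with neither.

## 2 SETUP AND ASSUMPTIONS

### 2.1 Model and training rules

The data are $U=[u_1,\dots,u_n]$ and $V=A^\star U$, where $A^\star\in\mathbb R^{d\times d}$ and $d\ge2$. Put $H=UU^\top$ and $G=H+\lambda I$. We describe each rule for the forward head. The inverse head exchanges the roles of $U$ and $V$, and its objects carry a tilde, as in $\tilde H=VV^\top$.

**Weight decay.** The head is $A=W_L\cdots W_1$, with $L\ge1$ and hidden widths greater than $d$. The factors are any global minimizer of

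$$\|W_L\cdots W_1U-V\|_F^2+\lambda\sum_{l=1}^L\|W_l\|_F^2. \tag{2}$$

**Filters.** The head is $A=VU^\top\big(H+\lambda\ell(H/\lambda)\big)^{-1}$, where $\ell:[0,\infty)\to[0,1]$ is continuous and nonincreasing, and $\ell(x)\ge1-x$. Thus $\lambda\ell(x)$ is the effective weight decay at eigenvalue $\lambda x$. Equivalently,

$$A=A^\star\big(I-r(H/\lambda)\big),\qquad r(x):=\frac{\ell(x)}{x+\ell(x)},\qquad (1-x)_+\le r(x)\le\frac1{1+x}. \tag{3}$$

The inverse head may use a different filter $\tilde\ell$. The class contains the following standard methods (Engl et al., 1996):

- Ridge has $\ell\equiv1$.
- Ridge iterated $\nu$ times with penalty $\nu\lambda$ has $r(x)=(1+x/\nu)^{-\nu}$.
- Gradient flow on $\frac12\|AU-V\|_F^2$, run from zero for time $1/\lambda$, has $r(x)=e^{-x}$.
- Taking $m$ gradient steps of size $1/(m\lambda)\le1/\|H\|$ gives $r(x)=(1-x/m)_+^m$.

In each case $r\ge1-x$, and $1/r$ is convex with value and slope 1 at the origin. Hence $1/\ell=(1/r-1)/x$ is nondecreasing and starts at 1, as required.

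**Online gradient descent.** Start from zero and, for $i=1,\dots,n$, update $A\leftarrow A+\lambda^{-1}(v_i-Au_i)u_i^\top$.

**Hidden error.** For a query $u$, define

$$R(u)=\|u-CAu\|,\qquad e(u)=u-A^{\star-1}Au,$$

so that the forward error is $A^\star e(u)$. For a fixed rule and a fixed $A^\star$, let

$$\mathcal M(\rho):=\sup\{\|e(u)\|:\ \|u\|\le1,\ R(u)\le\rho\},\qquad 0<\rho\le\tfrac1{10},$$

where the supremum also ranges over all finite training sequences. The empty sequence shows that $\mathcal M(\rho)\ge\rho$.

### 2.2 Assumptions

**A1 (Margin).** $A^\star$ is invertible, with largest singular value $a_1$ and smallest singular value $a_2$. Put $\kappa=\max\{a_1,1/a_2\}\ge1$.

**A2 (Boundedness).** Inputs have norm at most 1, and $\lambda\ge1$. For online gradient descent we take $\lambda\ge\kappa^2$, so that no step of either head overshoots.

*Remarks.* This is the frozen, noiseless setting of RT-UCB, with the margin imposed on the whole feature space. Outputs of higher dimension reduce to it by restricting to the range of $A^\star$. Unmarked matrix norms are operator norms.

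All three rules commute with orthogonal changes of input and output coordinates. We may therefore take $A^\star=\operatorname{diag}(a_1,\dots,a_d)$, with positive entries, in a basis $b_1,\dots,b_d$. We call $A^\star$ *conformal* if $a_1=a_2$. It is orthogonal if $a_1=a_2=1$.

Our lower bounds use the following object. A **$(\rho,\epsilon)$-trap** is a training sequence together with vectors $u,w$ of norm at most 1, all in $\operatorname{span}(b_1,b_2)$, such that

$$R(u)\le\rho,\qquad w^\top Au<0,\qquad w^\top A^\star u\ge\epsilon .$$

A trap implies $\mathcal M(\rho)\ge\epsilon/\kappa$.

## 3 THE EXACT IDENTITY

**Lemma 1 (Decomposition).** *Let $N:=(I-CA^\star)H$ and $e=e(u)$. For any heads, if $u=e+Hz$, then*

$$u-CAu=e+Nz. \tag{4}$$

*For filter heads this holds with*

$$z=\big(H+\lambda\ell(H/\lambda)\big)^{-1}u,\qquad e=\lambda\ell(H/\lambda)z,\qquad N=U\tilde r(V^\top V/\lambda)U^\top\succeq0,$$

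*and $R(u)\le2(1+\kappa^2)\,\lambda\|G^{-1}u\|$.*

*Proof.* We have $Au=A^\star(u-e)=A^\star Hz$, which gives (4). For filters, the formulas for $z$ and $e$ follow from (3). An SVD of $V$ gives $CV=U(I-\tilde r(V^\top V/\lambda))$, and $N=UU^\top-CVU^\top$ then has the stated form.

Since $\tilde r(x)\le1/(1+x)$ and $V^\top V\succeq\kappa^{-2}U^\top U$,

$$N\preceq U\big(I+U^\top U/(\lambda\kappa^2)\big)^{-1}U^\top\preceq\lambda\kappa^2I .$$

Hence $R\le\lambda(1+\kappa^2)\|z\|$. Finally, $x+\ell(x)\ge(1+x)/2$ gives $\|z\|\le2\|G^{-1}u\|$. ∎

Positivity of $N$ keeps $Nz$ from pointing against $z$. It protects $e$ only to the extent that $e$ and $z$ are aligned.

**Proposition 1 (Uniqueness of ridge).** *Fix $\lambda$ and any inverse filter. The inequality $\|e(u)\|\le R(u)$ holds for all invertible $A^\star$, all data and all $u$ if and only if $\ell\equiv1$.*

*Proof.* Rescale $U$ and $V$ so that $\lambda=1$. If $\ell\equiv1$, then $z=e$ and $R=\|(I+N)e\|\ge\|e\|$, as in (1).

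Otherwise choose $x_1,x_2>0$ with $\ell(x_1)\ne\ell(x_2)$. Filter heads depend on the data only through $H$, so we may compute in a plane with $U=\operatorname{diag}(\sqrt{x_1},\sqrt{x_2})$. For $z=(1,1)$, the vectors $z$ and $e=\ell(H)z$ are independent. Some unit vector $n$ therefore satisfies $\langle Un,e\rangle\langle Un,z\rangle<0$.

Choose $A^\star$ so that $V^\top V=\mu nn^\top+\mu'(I-nn^\top)$, where $\tilde r(\mu)=t\in(0,1)$. As $\mu'\to\infty$,

$$R^2\to\|e\|^2+2t\langle Un,e\rangle\langle Un,z\rangle+O(t^2),$$

which is less than $\|e\|^2$ for small $t$. ∎

## 4 WEIGHT DECAY AT ANY DEPTH

For $L\ge2$, objective (2) is nonconvex and favors low rank (Dai et al., 2021). We combine the balancedness of adjacent layers (Arora et al., 2018) with a comparison that adds one hidden path, in the spirit of Haeffele & Vidal (2017).

**Lemma 2 (Structure of a minimizer).** *Let $A$ be a weight-decay head, and put $\Delta=A^\star-A$ and $Z=\Delta H$. For every $H\succeq0$:*

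*(a) $\|A\|\le\kappa$;*

*(b) $A=ZD$ for a symmetric $D$ with $0\preceq D\preceq\lambda^{-1}\kappa^{2-2/L}I$;*

*(c) $\|Z\|\le4L\lambda\kappa^{1+2/L}$.*

*Proof.* If $L=1$, then $A=A^\star HG^{-1}$ and $Z=\lambda A$, which gives all three claims. Let $L\ge2$.

*Step 1 (a common SVD).* Stationarity in (2) reads

$$\lambda W_l=(W_L\cdots W_{l+1})^\top Z\,(W_{l-1}\cdots W_1)^\top .$$

It implies $W_lW_l^\top=W_{l+1}^\top W_{l+1}$. Hence $A^\top A=(W_1^\top W_1)^L$ and $AA^\top=(W_LW_L^\top)^L$. The equations for $l=1$ and $l=L$ now give

$$A^\top Z=\lambda(A^\top A)^{1/L},\qquad ZA^\top=\lambda(AA^\top)^{1/L}.$$

Suppose $Ay=\sigma x$ and $A^\top x=\sigma y$, for unit vectors $x,y$ and $\sigma>0$. Then

$$Zy=\zeta x,\qquad Z^\top x=\zeta y,\qquad \zeta=\lambda\sigma^{2/L-1}. \tag{5}$$

It follows that $Z$ maps $\ker A$ into $\ker A^\top$. Taking an SVD of that block yields a common SVD of $A$ and $Z$.

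*Step 2 (parts (a) and (b)).* The second equation in (5) says $H(A^{\star\top}x-\sigma y)=\zeta y$. Thus

$$\sigma y=\big(H+(\zeta/\sigma)I\big)^{-1}HA^{\star\top}x,$$

and so $\sigma\le\kappa$. By (5), the matrix $D=\lambda^{-1}(A^\top A)^{1-1/L}$ satisfies (b).

*Step 3 (an unused path).* By balancedness, all the $W_l$ have the same rank, which is at most $d$. Each hidden layer therefore contains a unit vector $n_l\in\ker W_l^\top=\ker W_{l+1}$.

Take any unit vector $n_L\in\mathbb R^d$, and write $\Delta^\top n_L=t^Ln_0$ with $\|n_0\|=1$ and $0\le t^L\le2\kappa$. Replace each $W_l$ by $W_l+t\,n_ln_{l-1}^\top$. All cross terms vanish, so the product becomes $A+n_Ln_L^\top\Delta$. The loss falls by $n_L^\top\Delta H\Delta^\top n_L$, and the penalty rises by $\lambda Lt^2$. Global optimality gives

$$\|\Delta H\Delta^\top\|\le\lambda L(2\kappa)^{2/L}\le2\lambda L\kappa^{2/L}. \tag{6}$$

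*Step 4 (part (c)).* Let $(x,y)$ be a common singular pair, with value $\sigma\ge0$ for $A$ and value $\zeta$ for $Z$. If $\sigma\ge1/(2\kappa)$, then (5) gives $\zeta\le2\lambda\kappa^{1+2/L}$. Otherwise $\|\Delta y\|\ge1/(2\kappa)$. Since $\zeta\Delta y=\Delta Z^\top x=\Delta H\Delta^\top x$, the bound (6) gives $\zeta\le4L\lambda\kappa^{1+2/L}$. ∎

**Theorem 1 (Linear certificate).** *For weight-decay heads of depth $L$, all data and all $u$,*

$$\frac{\|e(u)\|}{1+\sqrt L\,\kappa^2}\;\le\;R(u)\;\le\;30L^2\kappa^8\,\lambda\|G^{-1}u\|. \tag{7}$$

*In particular, $\rho\le\mathcal M(\rho)\le(1+\sqrt L\kappa^2)\rho$.*

*Proof. Step 1 (forward head).* Lemma 2(b) gives $A^\star=\Delta(I+HD)$, so $A^{\star-1}\Delta=(I+HD)^{-1}$. Hence $u=e+HDe$, and (4) holds with $z=De$.

*Step 2 (inverse head).* Apply the same argument to $C$, whose target is $A^{\star-1}$. It gives

$$A^\star\tilde Z=(I+\tilde H\tilde D)^{-1}\tilde H=\tilde H^{1/2}(I+\tilde H^{1/2}\tilde D\tilde H^{1/2})^{-1}\tilde H^{1/2}\succeq0 .$$

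Since $\tilde H=A^\star HA^{\star\top}$, we have $N=\tilde ZA^{\star-\top}=A^{\star-1}(A^\star\tilde Z)A^{\star-\top}\succeq0$. Parts (b) and (c) of Lemma 2 give $\|N\|\|D\|\le4L\kappa^4$.

*Step 3 (lower bound).* Let $y=e+Nz$, so that $\|y\|=R$. Then

$$\|D^{1/2}e\|^2+\|N^{1/2}z\|^2=\langle y,De\rangle\le\|D^{1/2}e\|^2+\tfrac14\|D\|R^2 .$$

Thus $\|Nz\|\le\frac12\sqrt{\|N\|\|D\|}\,R\le\sqrt L\kappa^2R$. Now use $\|e\|\le R+\|Nz\|$.

*Step 4 (upper bound).* We have $e=A^{\star-1}(Z+\lambda\Delta)G^{-1}u$, so $\|e\|\le6L\kappa^4\lambda\|G^{-1}u\|$. Also $R\le(1+\|N\|\|D\|)\|e\|\le5L\kappa^4\|e\|$. ∎

The constants in (7) do not depend on the dimension, the sample size or the design.

## 5 EARLY STOPPING

Put $\bar\ell=\max\{\ell,\tilde\ell\}$ and $\bar r=\max\{r,\tilde r\}=\bar\ell/(x+\bar\ell)$. The function $\bar r$ decreases continuously from 1 to 0, and strictly while it is positive. Define $h_\rho$ by $\bar r(h_\rho)=\rho$, and let

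$$\Phi(\rho):=\sqrt{\rho/h_\rho}.$$

For $\rho\le1/10$, (3) gives

$$h_\rho\ge\tfrac9{10},\qquad \rho h_\rho=(1-\rho)\bar\ell(h_\rho)\le1. \tag{8}$$

In this section, implicit constants depend only on $a_1$ and $a_2$.

**Theorem 2 (Sharp hidden error for filters).**

*(a) For all data, all $\|u\|\le1$ and all $\rho\le1/10$,*

$$\|e(u)\|\le\sqrt{1+\kappa^2}\;\Phi(\rho)\Big(\frac{R(u)}\rho+\sqrt{\frac{R(u)}\rho}\Big). \tag{9}$$

*(b) If $A^\star$ is not conformal, there is a $(\rho,\Omega(\Phi(\rho)))$-trap of length $O(\lambda/\rho)$. Hence $\mathcal M(\rho)\asymp\Phi(\rho)$.*

*(c) If $A^\star$ is conformal, then $\mathcal M(\rho)=\rho$.*

*Proof.* Rescale $U$ and $V$ so that $\lambda=1$, and write $h=h_\rho$.

*Step 1 (testing against $z$).* By Lemma 1, and because $\ell\ge\ell^2$,

$$R\|z\|\ge z^\top\big(\ell(H)+N\big)z\ge\|e\|^2. \tag{10}$$

*Step 2 (a matrix inequality).* We claim that

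$$\ell(H)+N\succeq\bar\ell(h)\Big(\frac I{1+\kappa^2}-\frac Hh\Big). \tag{11}$$

If $\bar\ell(h)=\ell(h)$, this follows from $N\succeq0$ and $\ell(x)\ge\ell(h)(1-x/h)$.

Otherwise, use $\tilde r(x)\ge\tilde\ell(h)\big(\frac1{1+x}-\frac1h\big)$. This holds for $x\le h$ by monotonicity of $\tilde\ell$, and its right side is negative for $x>h$. Since $V^\top V\preceq\kappa^2U^\top U$, it yields

$$N\succeq\tilde\ell(h)\big(H(I+\kappa^2H)^{-1}-H/h\big).$$

Now (11) follows from $\ell(x)\ge\tilde\ell(h)(1-x)_+$ and $(1-x)_++\frac x{1+\kappa^2x}\ge\frac1{1+\kappa^2}$.

*Step 3 (parts (a) and (c)).* We have $\|Hz\|\le\|u\|\le1$. Inserting (11) into the first inequality of (10) gives

$$\|z\|\le(1+\kappa^2)\big(R/\bar\ell(h)+1/h\big).$$

By (10) and $\bar\ell(h)\ge\rho h$,

$$\|e\|^2\le(1+\kappa^2)\Big(\frac{R^2}{\rho h}+\frac Rh\Big),$$

which implies (9).

If $A^\star$ is conformal, then $N=H\tilde r(a_1^2H)$ is a nonnegative function of $H$. So $R\ge\|\ell(H)z\|=\|e\|$, which proves (c).

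*Step 4 (a slightly tilted design).* Work in $\operatorname{span}(b_1,b_2)$, and let $J=A^{\star\top}A^\star$ and $\delta=(a_1^2-a_2^2)/2>0$. Rotating the input basis makes $J_{12}$ take any value in $[0,\delta]$. By (8), we may choose $J_{12}=\delta\sqrt{\rho h}$. In this basis take

$$H=\operatorname{diag}\big(1/(2\kappa^2),\ \kappa^2h\big).$$

Before rescaling, this design needs $O(\lambda h)=O(\lambda/\rho)$ inputs of norm at most 1. We may compute the heads with $U=H^{1/2}$.

The matrix $K=V^\top V=UJU$ satisfies

$$K_{11}\le\tfrac12,\qquad K_{22}\ge h,\qquad K_{12}=\delta h\sqrt{\rho/2}.$$

Its eigenvalues obey $\mu_1\le\frac12$ and $h\le\mu_2\le\kappa^4h$, so $\mu_2-\mu_1\asymp h$. Its top eigenvector is $(\sin\phi,\cos\phi)$ with $0<\phi<\pi/4$. From $K_{12}=(\mu_2-\mu_1)\sin\phi\cos\phi$ we get $\sin\phi\asymp\sqrt\rho$.

The matrix $P=I-\tilde r(K)$ has the same eigenvectors, with eigenvalues $p_1\in[0,\frac12]$ and $p_2\in[1-\rho,1]$. Therefore

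$$P_{12}=(p_2-p_1)\sin\phi\cos\phi\asymp\sqrt\rho,\qquad 1-P_{22}=1-p_2+(p_2-p_1)\sin^2\phi=O(\rho).$$

*Step 5 (cancellation).* Write $I-r(H)=\operatorname{diag}(g_1,g_2)$, where $g_1\le\frac12$ and $g_2\ge1-\rho$. Let $k=\sqrt{H_{22}/H_{11}}\asymp\sqrt h$. Since $CA=UPU^{-1}\operatorname{diag}(g_1,g_2)$,

$$I-CA=\begin{pmatrix}1-g_1P_{11}&-g_2P_{12}/k\\-g_1kP_{12}&1-g_2P_{22}\end{pmatrix}.$$

Set

$$\xi=\frac{g_2P_{12}}{k(1-g_1P_{11})}\asymp\Phi(\rho),\qquad u_0=(\xi,1).$$

The first coordinate of $(I-CA)u_0$ is zero. The second is

$$1-g_2P_{22}-\frac{g_1g_2P_{12}^2}{1-g_1P_{11}}=O(\rho).$$

Define $w_0$ by $A^{\star\top}w_0=(1,-2\xi/3)$. Then

$$w_0^\top A^\star u_0=\xi/3,\qquad w_0^\top Au_0=\xi(g_1-2g_2/3)<0 .$$

Multiplying $u_0$ and $w_0$ by a small constant gives the trap. ∎

**Corollary 1.** *Suppose $A^\star$ is not conformal. If both heads use gradient flow, then*

$$\mathcal M(\rho)\asymp\sqrt{\rho/\log(1/\rho)}.$$

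*If both use $\nu$-fold iterated ridge with $\nu$ fixed, then $\mathcal M(\rho)\asymp\rho^{(\nu+1)/(2\nu)}$. In general, $\mathcal M(\rho)=O(\rho)$ if and only if $\inf\ell>0$ or $\inf\tilde\ell>0$.*

*Proof.* In the two examples, $h_\rho=\log(1/\rho)$ and $h_\rho=\nu(\rho^{-1/\nu}-1)$. The last claim follows from (8), which gives

$$\Phi(\rho)=\rho\big/\sqrt{(1-\rho)\bar\ell(h_\rho)}. \qquad ∎ \tag{12}$$

Ridge is often criticized for *saturation*: its bias decays slowly even in well-sampled directions. Corollary 1 shows that a linear certificate needs this property in at least one head.

## 6 ONLINE GRADIENT DESCENT

Unrolling the updates gives $A=A^\star(I-\Pi)$ and $C=A^{\star-1}(I-\tilde\Pi)$, where

$$\Pi=\prod_{i=1}^n\big(I-u_iu_i^\top/\lambda\big),\qquad \tilde\Pi=\prod_{i=1}^n\big(I-v_iv_i^\top/\lambda\big), \tag{13}$$

with factors ordered from left to right. Both products have norm at most 1, and $e(u)=\Pi u$. The same examples determine both products. Nevertheless, on all but two dimensions, the norm bounds are the only constraint on the pair.

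**Theorem 3 (Independent steering).** *Let $d\ge3$, and suppose $A^\star$ is not conformal. Let $P$ be the projection onto $\operatorname{span}(b_3,\dots,b_d)$. For any matrices $X=PXP$ and $Y=PYP$ of norm at most 1, there are training sequences along which*

$$A\to A^\star(I-X),\qquad C\to A^{\star-1}(I-Y).$$

*In particular:*

*(a) One can have $CA\to I$ while $A\to A^\star(I+P)$. Hence $\mathcal M(\rho)=1$ for every $\rho>0$.*

*(b) For every $B=A^\star(I-X)$ with $X=PXP$ and $\|X\|\le1/(1+\kappa^2)$, one can have $(A,C)\to(B,B^{-1})$.*

Evron et al. (2022) use slowly rotating examples to make a single regressor forget, and Kuo & Wu (1989) characterize single products of projections. That a loop of projections produces a rotation is the *geometric phase* known in optics (Samuel & Bhandari, 1988). The new step is that the two heads measure different areas for the same loop.

*Proof.* Let $\mathcal S$ be the closure of the set of pairs $(\Pi,\tilde\Pi)$ in (13). Concatenating training sequences shows that $\mathcal S$ is closed under multiplication.

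*Step 1 (projections).* For a unit vector $n$, put $Q_n=I-nn^\top$ and $f(n)=A^\star n/\|A^\star n\|$. Repeating the example $n$ many times shows that $(Q_n,Q_{f(n)})\in\mathcal S$.

*Step 2 (loops).* Fix $j\ge3$ and consider the unit sphere of $\operatorname{span}(b_1,b_2,b_j)$. The map $f$ is an orientation-preserving diffeomorphism of this sphere, and it fixes $b_1$.

Take a piecewise smooth loop on the sphere based at $b_1$, and multiply the pairs from Step 1 along finer and finer partitions of it. By Fact A.1, both products converge, and the limits have the following form:

- Both annihilate $b_1$ and fix every $b_i$ with $i\notin\{1,2,j\}$.
- On $\operatorname{span}(b_2,b_j)$, the first is parallel transport around the loop.
- On the same plane, the second is parallel transport around the image of the loop under $f$.

So $\mathcal S$ contains a pair of rotations of this plane, which we record by their two angles.

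*Step 3 (independent angles).* Let the loop travel from $b_1$ to a small cap of area $\alpha$ centered at a point $x$, circle the cap, and return along the same path. By the Gauss–Bonnet theorem, parallel transport around a disc on the unit sphere is rotation by its area. The two angles are therefore

$$\big(\alpha,\ \mathcal J(x)\alpha+o(\alpha)\big),$$

where $\mathcal J$ is the area Jacobian of $f$. Traverse the loop $\lfloor|t|/\alpha\rfloor$ times in either direction, and let $\alpha\to0$. This shows that the angle pair $(t,\mathcal J(x)t)$ occurs in $\mathcal S$ for every real $t$.

Differentiating $f$ at $b_1$ and at $b_2$ gives

$$\mathcal J(b_1)=a_2a_j/a_1^2,\qquad \mathcal J(b_2)=a_1a_j/a_2^2 .$$

These values differ because $a_1\ne a_2$. The two lines of angle pairs thus span $\mathbb R^2$. Angles add under multiplication, so every pair of angles occurs.

*Step 4 (all contractions).* Rotations in the planes $\operatorname{span}(b_2,b_j)$, $j\ge3$, generate the rotation group of $b_1^\perp$. Hence $\mathcal S$ contains $(O,\tilde O)$ for any two rotations of $b_1^\perp$, extended by zero on $b_1$. It also contains $(P,P)$, since $P=Q_{b_1}Q_{b_2}$. Therefore it contains $(POP,P)$ and $(P,POP)$ for every such $O$.

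The matrices $POP$ include every orthogonal map of $\operatorname{range}(P)$, because the determinant can be corrected on $b_2$. They also include multiplication of one coordinate $b_j$ by any number in $[0,1]$, obtained by rotating $b_j$ toward $b_2$. By the SVD, products of these matrices give every contraction of $\operatorname{range}(P)$. Thus

$$(X,Y)=(X,P)(P,Y)\in\mathcal S .$$

*Step 5 (consequences).* For (a), take $X=-P$ and $Y=P/2$. Then $CA\to(I-P/2)(I+P)=I$, while $\|e(b_3)\|\to1$.

For (b), take $Y=-A^\star X(I-X)^{-1}A^{\star-1}$. Its norm is at most $\kappa^2\|X\|/(1-\|X\|)\le1$. ∎

In (b), the heads have seen only true pairs from $A^\star$, yet they approach perfectly trained heads for a different map $B$. Additional round trips, in either direction, cannot expose this.

The next construction is weaker but short, and it also covers conformal maps and $d=2$.

**Proposition 2 (Only orthogonal maps are safe).** *If $A^\star$ is orthogonal, then $\mathcal M(\rho)=\rho$. Otherwise there is an $\epsilon>0$ such that $(\rho,\epsilon)$-traps of length $O(\log(1/\rho))$ exist for all $\rho\le1/10$. The constants depend only on $a_1$, $a_2$ and $\lambda$.*

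*Proof.* If $A^\star=I$, then $\tilde\Pi=\Pi$, and $R=\|(2I-\Pi)e\|\ge\|e\|$.

Otherwise, work in $\operatorname{span}(b_1,b_2)$, and let $P_\phi$ be the projection onto the line at angle $\phi$ from $b_1$. Repeating the unit normal of that line gives, in the limit, the pair $(P_\phi,P_{\tilde\phi})$, where $\tan\tilde\phi=(a_1/a_2)\tan\phi$.

Let $s=0$ if $a_1\ne a_2$, and $s=\frac12$ otherwise. Use four blocks of repeated examples, with the single example $sb_2$ in the middle, so that

$$\Pi\to P_0P_\phi\,(I-s^2b_2b_2^\top/\lambda)\,P_{-\phi}P_0=pP_0,\qquad \tilde\Pi\to\tilde pP_0 .$$

Direct multiplication gives

$$p=\cos^4\phi\,(1-\alpha\tan^2\phi),\qquad \tilde p=\cos^4\tilde\phi\,(1-\beta\tan^2\phi),$$

where $\alpha=1-s^2/\lambda$ and $\beta=(a_1/a_2)^2(1-s^2a_2^2/\lambda)$. These two numbers are positive and distinct.

The quantity $p+\tilde p-p\tilde p$ has the sign of $\alpha-\beta$ when $\tan^2\phi=1/\alpha$. It has the opposite sign when $\tan^2\phi=1/\beta$. It therefore vanishes at some $\phi$ strictly between these values, where $p\ne0$. For that $\phi$ we have $(1-p)(1-\tilde p)=1$, so the limiting heads satisfy $CA=I$ on the plane.

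Take $u=(1,1)/2$, and define $w$ by $A^{\star\top}w=\operatorname{sign}(p)\,(1,\,p/2-1)/(2\kappa)$. Then $\|w\|\le1$ and

$$w^\top A^\star u=\frac{|p|}{8\kappa},\qquad w^\top Au\to-\frac{|p|}{8\kappa}.$$

With $m$ repetitions per block, both products are within $4e^{-m/(\lambda\kappa^2)}$ of their limits. So $m=O(\log(1/\rho))$ suffices. ∎

## 7 NOISELESS REGRET

In round $t\le T$, the learner receives a finite set of inputs, plays one of them, $u_t$, and observes $A^\star u_t$. The reward is $w^\top A^\star u_t$ for a known $w$ with $\|w\|\le1$. The heads $A_t,C_t$ are trained on the earlier pairs. Regret is measured against the best candidate of each round.

A **round-trip score** plays a maximizer of $F_t\big(w^\top A_tu,\,R_t(u)\big)$, where $F_t$ is strictly increasing in its first argument and nondecreasing in its second. The function $F_t$ may be random, and it may depend on the history and on $A^\star$. This class contains the scores of RT-UCB. Let $\mathrm{Reg}^\star(T)$ be the least expected regret that such a score can guarantee over all $w$ and all candidate sequences.

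**Theorem 4 (Regret).** *Let $d\ge3$, and suppose $\rho_T:=\sqrt{\lambda d/T}$ is below a sufficiently small constant.*

*(a) With weight decay at any fixed depth, $\mathrm{Reg}^\star(T)=O(\sqrt{\lambda dT})$.*

*(b) With filters and non-conformal $A^\star$, $\mathrm{Reg}^\star(T)\asymp T\,\Phi(\rho_T)$. For gradient flow, this is*

$$\mathrm{Reg}^\star(T)\asymp\frac{(\lambda d)^{1/4}\,T^{3/4}}{\sqrt{\log(T/(\lambda d))}}.$$

*(c) With online gradient descent and non-orthogonal $A^\star$, $\mathrm{Reg}^\star(T)\asymp T$.*

*(d) In (b) and (c), replace $R_t$ by the reconstruction error of one head, trained by the forward rule on the pairs $(u_i,u_i)$. A linear bonus then has regret at most $2\kappa\sqrt{2\lambda dT}$.*

*The constants depend only on $a_1$ and $a_2$, together with $L$ in (a) and $\lambda$ in (c). The lower bounds use candidate sets fixed in advance.*

*Proof. Step 1 (optimism).* The error of the predicted reward is at most $\kappa\|e_t(u)\|$. Suppose a bonus dominates this quantity at every candidate. Then maximizing prediction plus bonus has regret at most twice the sum of the bonuses of the played inputs.

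*Step 2 (upper bounds).* For weight decay and for filters, Theorem 1 and Lemma 1 combine with Fact A.2 to give

$$\sum_tR_t(u_t)=O(T\rho_T).$$

For (a), use the bonus $\kappa(1+\sqrt L\kappa^2)R_t$. For (b), use $\kappa$ times the right side of (9) with $\rho=\rho_T$. By Cauchy–Schwarz, these bonuses sum to $O(T\Phi(\rho_T))$. The upper bound in (c) is trivial.

*Step 3 (self-reconstruction).* In (d), the reconstruction error equals $\|e_t(u)\|$, and we use $\kappa$ times this as the bonus. For filters, $\|e_t(u)\|\le\lambda\|G_t^{-1}u\|$ by (3), so Fact A.2 applies. For online gradient descent,

$$\|\Pi(I-uu^\top/\lambda)\|_F^2\le\|\Pi\|_F^2-\|\Pi u\|^2/\lambda .$$

Summing gives $\sum_t\|e_t(u_t)\|^2\le\lambda d$. Both cases yield (d).

*Step 4 (the hard instance).* Take a $(\rho_T/8,\epsilon)$-trap from Theorem 2 or Proposition 2, with query $u$ and reward vector $w$. Its length is $O(\lambda/\rho_T)=O(\rho_TT)$, which is at most $T/2$. Force its training sequence by offering singleton candidate sets.

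In every later round, offer $u$ and a decoy $\tau b_j$, where $j$ cycles through $3,\dots,d$ and

$$\tau^2=\frac\lambda{2\lceil T/(d-2)\rceil}.$$

Since $T\ge d\ge3$, we have $\rho_T/4\le\tau\le1$.

*Step 5 (the decoy always wins).* As long as only decoys are played, both heads are block diagonal, and their blocks on $\operatorname{span}(b_1,b_2)$ do not change.

On $b_j$, the round trip is multiplication by $g\tilde g$, where $g,\tilde g\in[0,1]$ are the fractions learned by the two heads. By (3) or (13), $g\le H_{jj}/\lambda\le\frac12$. So the decoy has predicted reward 0 and residual at least $\tau/2\ge\rho_T/8$.

The query $u$ has negative predicted reward and residual at most $\rho_T/8$. Every round-trip score therefore strictly prefers the decoy. By induction, $u$ is never played after the forced sequence. The decoy's true reward is 0, so the regret is at least $\epsilon T/2$.

In (c), $\epsilon$ is a constant. In (b), $\epsilon=\Omega(\Phi(\rho_T/8))$, and (12) with the monotonicity of $\bar\ell$ gives $\Phi(\rho_T/8)\ge\Phi(\rho_T)/9$. ∎

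Part (d) uses the same forward predictor as (b) and (c). The extra regret in those two parts is therefore caused by measuring uncertainty through the inverse head.

## 8 DISCUSSION

**What makes the round trip a certificate.** Training on true pairs is not enough, even with no noise and a condition number arbitrarily close to 1. Weight decay gives a linear certificate at every depth. Early stopping keeps the matrix $N$ in (4) positive, but lets $e$ and $z$ separate, which costs nearly a square root. Online gradient descent gives no certificate. RT-UCB solves its ridge problems to high accuracy in every round, and Theorem 4 shows that two natural ways of saving that computation change its regret exponent.

**What is not claimed.** The lower bounds hold for every $A^\star$ outside the stated exceptions, but they use worst-case data. They do not say how often cancellation occurs in practice. The regret lower bounds concern monotone scores and do not cover forced random exploration. Theorem 1 requires global minimizers, and we have not optimized its dependence on $L$ and $\kappa$.

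**Open problems.** (1) Does random replay restore a square-root certificate for stochastic gradient descent? (2) Does Theorem 1 extend to weight-decayed ReLU networks when the true map is linear? (3) How much error can coordinatewise methods, such as the lasso or Adam, hide?

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Each proof follows its statement, and two standard facts are proved in Appendix A. Beyond linear algebra and calculus, the only result used without proof is the Gauss–Bonnet theorem, in the form stated in Section 6.

## A AUXILIARY FACTS

**Fact A.1 (Projections converge to parallel transport).** *Let $n(t)$, $0\le t\le1$, be a piecewise smooth curve on the unit sphere. Take partitions $0=t_0<\dots<t_m=1$ that contain its corners and have mesh tending to zero. Then $Q_{n(t_m)}\cdots Q_{n(t_0)}$ converges to the map that annihilates $n(0)$ and parallel transports $n(0)^\perp$ along the curve.*

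*Proof.* A parallel field satisfies $\dot y=-\langle y,\dot n\rangle n$. On a smooth piece,

$$y(t+\delta)=y(t)-\delta\langle y(t),\dot n(t)\rangle\,n(t+\delta)+O(\delta^2).$$

Applying $Q_{n(t+\delta)}$ gives $y(t+\delta)=Q_{n(t+\delta)}y(t)+O(\delta^2)$. Projections do not increase norms, so the accumulated error is at most a constant times the mesh. ∎

**Fact A.2 (Trace potential; cf. Carpentier et al., 2020).** *If $G_1=\lambda I$ with $\lambda\ge1$, and $G_{t+1}=G_t+u_tu_t^\top$ with $\|u_t\|\le1$, then*

$$\sum_{t\le T}\lambda\|G_t^{-1}u_t\|\le\sqrt{2\lambda dT}.$$

*Proof.* By the Sherman–Morrison formula,

$$\operatorname{tr}G_t^{-1}-\operatorname{tr}G_{t+1}^{-1}=\frac{\|G_t^{-1}u_t\|^2}{1+u_t^\top G_t^{-1}u_t}\ge\tfrac12\|G_t^{-1}u_t\|^2 .$$

The left sides sum to at most $d/\lambda$. Cauchy–Schwarz finishes the proof. ∎

## B RATES AND CONDITIONS AT A GLANCE

| training rule | hidden error $\mathcal M(\rho)$ | best round-trip regret | where |
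|---|---|---|---|
| weight decay, any fixed depth | $\Theta(\rho)$ | $O(T\rho_T)$ | Theorems 1, 4(a) |
| one ridge head, any other filter | $\Theta(\rho)$ | $\Theta(T\rho_T)$ | Corollary 1, Theorem 4(b) |
| $\nu$-fold iterated ridge | $\Theta(\rho^{(\nu+1)/(2\nu)})$ | $\Theta(T\rho_T^{(\nu+1)/(2\nu)})$ | Corollary 1, Theorem 4(b) |
| early-stopped gradient flow | $\Theta\big(\sqrt{\rho/\log(1/\rho)}\big)$ | $\Theta\big(T\sqrt{\rho_T/\log(1/\rho_T)}\big)$ | Corollary 1, Theorem 4(b) |
| online gradient descent | $1$ | $\Theta(T)$ | Theorems 3, 4(c) |

Table 1: Rates for any non-conformal $A^\star$ with $d\ge3$, where $\rho_T=\sqrt{\lambda d/T}$.
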